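\documentclass[10pt]{article}
\usepackage{times}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\deff}{d_{\rm eff}}

\begin{document}

\title{Adaptive Nystr\"om landmark sampling and traces of inverse powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large kernel matrix is often replaced by a low rank Nystr\"om approximation built from a few data points, the landmarks. The Randomized Adaptive Sampling algorithm of Fanuel, Schreurs and Suykens picks each landmark with a probability that depends on the earlier choices. Its error bound was proved with a stopped matrix martingale and a Freedman inequality with intrinsic dimension. We give a short, self-contained proof that uses neither. Namely, if the points not yet visited are given the weight $3/4$, then the trace of an inverse power of a reweighted matrix cannot increase in expectation. This follows from the Sherman--Morrison formula and Bernoulli's inequality, and Markov's inequality then gives the error bound. The proof also relaxes the condition on the oversampling parameter.
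\end{abstract}

\section{Introduction}\label{sec:Intro}
A kernel method describes $n$ data points through an $n\times n$ positive definite matrix $K$, which is costly to store and invert when $n$ is large. The Nystr\"om method~\citep{WilliamsSeeger} approximates $K$ from the columns indexed by a set of landmarks. To favour diverse landmarks, \citet{FSS} proposed Randomized Adaptive Sampling (RAS), in which a point is less likely to be kept if the previous landmarks already represent it well. Their main theorem bounds the operator norm of the approximation error with high probability, as soon as an oversampling parameter is logarithmically large in the effective dimension. This paper gives an elementary proof of that theorem.

\paragraph{Online leverage score sampling.}
Independent sampling with ridge leverage scores is known to give accurate Nystr\"om approximations~\citep{ElAlaouiMahoney,MuscoMusco}. \citet{CMP} introduced an online version, where the scores are computed from the rows kept so far, and \citet{KORS} extended it to kernels. The standard analysis stops a matrix martingale at its first large deviation and then applies the matrix Freedman inequality~\citep{Tropp2011}, which rests on Lieb's concavity theorem. \citet{FSS} follow this route, and replace the ambient dimension by the effective dimension by means of a refined inequality of~\citet{Minsker}. Recently, \citet{Goranci} gave a concise analysis of online sampling that also covers adversarial streams. It too uses a stopping time and Lieb's theorem, and its tail bound involves the ambient dimension and the length of the stream.

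\paragraph{Trace potentials.}
Another way to control an extreme eigenvalue under rank one updates is to follow the trace of a resolvent, as in~\citet{BSS}. The potential used here, the trace of a higher inverse power, comes from~\citet{AZLO} and~\citet{LeeSun}. The latter is the closest work in method: its Lemmas~3.4 and~3.5 show that such a potential does not increase in expectation, for a sampling rule built on two moving barriers. A related Sherman--Morrison argument, with first powers, bounds the sample size of the barrier algorithm in~\citet[Section~4]{CMP}.

We also use that $\Tr(H+zU)^q$ is a polynomial in $z$ with nonnegative coefficients when $H,U\succeq0$. In general, this is equivalent to the Bessis--Moussa--Villani conjecture~\citep{LiebSeiringer}, proved by~\citet{Stahl}. \citet{Tropp2025} applied Stahl's theorem to the smallest eigenvalue of sums with independent random weights. We only need the case where $U$ has rank one. This case is known to be elementary (see~\citealp{Katsnelson}, for the exponential form), and we check it directly. None of the results cited in this introduction is used in our proofs.

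\paragraph{Roadmap}
\begin{enumerate}
\item In Section~\ref{sec:Approx}, we recall the Nystr\"om approximation and write its error as a matrix inverse.
\item In Section~\ref{sec:RAS}, we describe RAS, state an inequality for a single Bernoulli trial, and state the error bound. We then compare the argument with the original one.
\item The complete proof is in Appendix~\ref{app:Proofs}. Appendix~\ref{app:Norm}, which the proof does not use, settles a point of notation.
\end{enumerate}

\paragraph{Notations}
We write $\I$ for the identity matrix, $e_1,\dots,e_n$ for the canonical basis of $\mathbb{R}^n$, $\|A\|_2$ for the operator norm, and $a\vee b=\max\{a,b\}$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite, and $A\succ B$ that it is positive definite. Recall that $A\succeq B\succ0$ implies $A^{-1}\preceq B^{-1}$. Powers are taken before traces, so that $\Tr A^{-q}=\Tr(A^{-q})$. Logarithms are natural.

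\section{Kernel matrix approximation}\label{sec:Approx}
\subsection{Nystr\"om approximation}
A sampling matrix $S$ is a matrix whose columns are positive multiples of distinct vectors $e_i$. The corresponding indices are the landmarks.
\begin{definition}[Regularized Nystr\"om approximation]
For $A\succ0$, $\mu>0$ and a sampling matrix $S$, set
\[
L_{\mu,S}(A)=AS(S^\top AS+\mu\I)^{-1}S^\top A .
\]
If $S$ has no columns, then $L_{\mu,S}(A)$ and $SS^\top$ are both the zero matrix.
\end{definition}
The matrix inversion lemma (Woodbury's formula), applied to $A^{-1}+\mu^{-1}SS^\top$, reads
\begin{equation}\label{eq:Woodbury}
A-L_{\mu,S}(A)=\mu\left(\mu A^{-1}+SS^\top\right)^{-1}.
\end{equation}
Hence, bounding the error amounts to bounding a smallest eigenvalue from below.

\subsection{Projector kernel matrix}
Throughout, we fix an $n\times n$ matrix $K\succ0$ and two regularizers $\gamma>0$ and $\epsilon\in(0,1)$. The projector kernel matrix with parameter $\alpha>0$ is
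\[
P_\alpha(K)=K(K+\alpha\I)^{-1}=(\I+\alpha K^{-1})^{-1}.
\]
Its eigenvalues lie in $(0,1)$. We abbreviate
\[
P=P_{n\gamma}(K),\qquad \theta=\frac{\epsilon n\gamma}{1+\epsilon},\qquad \deff=\Tr P_\theta(K).
\]
The number $\deff$ is the effective dimension, written $\deff(\frac{\epsilon n\gamma}{1+\epsilon})$ in the main theorem of~\citet{FSS} and in its proof; see also Appendix~\ref{app:Norm}. Finally, we define
\begin{equation}\label{eq:Q}
Q=\epsilon P^{-1}=\epsilon\I+\epsilon n\gamma K^{-1},\qquad\text{so that}\qquad Q+\I=(1+\epsilon)P_\theta(K)^{-1}.
\end{equation}

\section{Randomized adaptive landmark sampling}\label{sec:RAS}
RAS visits each data point once and decides by a Bernoulli trial whether to keep it. Algorithm~\ref{alg:RAS} restates~\citet[Algorithm~2]{FSS}, with the value $t=1/2$ prescribed there already substituted.

\begin{algorithm}[h]
\begin{algorithmic}
\Statex {\bf input}: $K\succ0$, $c>0$, $\gamma>0$ and $\epsilon\in(0,1)$.
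\Statex Let $S_0$ be the matrix with no columns.
\Statex {\bf for} $i=1,\dots,n$ {\bf do}
\Statex \quad $s_i\leftarrow\frac1\epsilon\,[P-L_{\epsilon,S_{i-1}}(P)]_{ii}$ and $p_i\leftarrow\min\big\{1,\,c\min\{1,\tfrac32s_i\}\big\}$.
\Statex \quad With probability $p_i$, set $S_i\leftarrow(S_{i-1}\,|\,e_i/\sqrt{p_i})$; otherwise set $S_i\leftarrow S_{i-1}$.
\Statex {\bf end for}
\Statex {\bf return} $S=S_n$.
\end{algorithmic}
\caption{RAS.\label{alg:RAS}}
\end{algorithm}

\paragraph{Interpretation of the scores.}
Give point $i$ the weight $\w_i=1/p_i$ if it is kept, and $\w_i=0$ otherwise. By~\eqref{eq:Woodbury} with $A=P$ and $\mu=\epsilon$,
\begin{equation}\label{eq:score}
s_i=\left[(Q+S_{i-1}S_{i-1}^\top)^{-1}\right]_{ii}>0,\qquad\text{where}\quad S_{i-1}S_{i-1}^\top=\Diag(\w_1,\dots,\w_{i-1},0,\dots,0).
\end{equation}
Thus RAS adds random weights of mean one to the diagonal of $Q$, one entry at a time, and reads the next score from the inverse of the current matrix.

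\paragraph{Theoretical guarantees.}
The whole analysis rests on the next lemma. It says that, for the trace of an inverse power, such a random weight is on average at least as good as the constant weight $3/4$.

\begin{lemma}[One Bernoulli trial]\label{lem:Step}
Let $N\succ0$, let $v$ be a nonzero vector, and put $s=v^\top N^{-1}v$. Let $q\geq1$ be an integer and let $\min\{1,3qs\}\leq p\leq1$. If $\w$ equals $1/p$ with probability $p$ and $0$ otherwise, then
\[
\E\Tr\left(N+\w\,vv^\top\right)^{-q}\leq\Tr\left(N+\tfrac34\,vv^\top\right)^{-q}.
\]
\end{lemma}

Applying Lemma~\ref{lem:Step} once for each data point, and then Markov's inequality, yields the error bound. To state the original hypothesis, let $g(a)=-W_{-1}(-1/a)$ for $a\geq e$, where $W_{-1}$ is the lower branch of the Lambert function. In other words, $g(a)$ is the solution $x\geq1$ of $e^x=ax$.

\begin{theorem}[Main result]\label{thm:Main}
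Let $K\succ0$, $\gamma>0$ and $\epsilon,\delta\in(0,1)$. Suppose that
\begin{equation}\label{eq:new}
c\geq5\log\left(\frac{2\deff}{\delta}\right)\vee2 .
\end{equation}
Then the output $S$ of Algorithm~\ref{alg:RAS} satisfies
\[
\left\|K-L_{\frac{\epsilon n\gamma}{1+\epsilon},S}(K)\right\|_2\leq\frac{2\epsilon n\gamma}{1-\epsilon}
\]
with probability at least $1-\delta$. In particular, this conclusion holds under the hypothesis of~\citet[Theorem~1]{FSS}, namely
\begin{equation}\label{eq:old}
c\geq\frac{28}{3}\,g\left(\frac{700\,\deff}{3(1+\epsilon)\delta}\right)\vee\frac{1+\sqrt{37}}{3}.
\end{equation}
\end{theorem}

\begin{remark}[Schatten norms]
The proof also bounds moments of the error on the projector kernel matrix. For every integer $1\leq q\leq c/2$, equations~\eqref{eq:Woodbury} and~\eqref{eq:moment} give
\[
\E\Tr\left(P-L_{\epsilon,S}(P)\right)^q\leq\left(\frac{4\epsilon}{3(1+\epsilon)}\right)^q\Tr P_\theta(K)^q .
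\]
\end{remark}

\paragraph{Discussion.}
Three parts of the original proof are no longer needed.

The first is the matrix concentration inequality, and with it Lieb's theorem. Along a rank one update, our potential is a nonnegative combination of the scalar functions $x\mapsto(1+xs)^{-k}$. So Lemma~\ref{lem:Step} reduces to one line of scalar inequalities.

The second is the stopping time. The martingale proof compares $p_i$ with a ridge leverage score of the full matrix $P$. That comparison is valid only while the sampled matrix is not too large, so upper deviations have to be controlled as well, although the theorem only needs a lower bound. Lemma~\ref{lem:Step} compares $p_i$ with a score of the \emph{current} matrix, and RAS satisfies this comparison on every trajectory.

The third is the passage from the ambient to the effective dimension. Here $\deff$ simply bounds the initial value of the potential, up to scaling.

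The argument is one-sided. It does not give the upper deviation bound, which is an intermediate step in~\citet{FSS} but is not part of their theorem.

\section{Conclusion}
The error bound for RAS follows from a comparison between each random weight and the constant $3/4$. Besides basic linear algebra, the proof uses only the inequalities of Bernoulli and Markov. The algorithm and the error bound are unchanged, and the oversampling $c\geq5\log(2\deff/\delta)\vee2$ suffices.

\appendix

\section{Proof of the results of Section~\ref{sec:RAS}}\label{app:Proofs}
\subsection{Proof of Lemma~\ref{lem:Step}}
\begin{proof}
Put $u=N^{-1}v/\sqrt{s}$ and $H=N^{-1}-uu^\top$. For $x\geq0$, the Sherman--Morrison formula gives
\[
(N+x\,vv^\top)^{-1}=N^{-1}-\frac{xs}{1+xs}\,uu^\top=H+\frac{uu^\top}{1+xs},
\]
and letting $x\to\infty$ shows that $H\succeq0$. Expand the $q$-th power of the right-hand side into products of factors $H$ and $uu^\top$. By cyclicity, the trace of each such product is either $\Tr H^q$ or a product of numbers $u^\top H^ju$ with $j\geq0$, so it is nonnegative. Therefore
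\[
\Tr(N+x\,vv^\top)^{-q}=\sum_{k=0}^qa_k(1+xs)^{-k},
\]
with coefficients $a_k\geq0$ that do not depend on $x$.

It remains to show that $\E(1+\w s)^{-k}\leq(1+\frac34s)^{-k}$ for $0\leq k\leq q$. If $p=1$, then $\w=1$ and this is clear. Otherwise $p\geq3qs$, so that $ks/p\leq1/3$, and
\[
\E(1+\w s)^{-k}\leq1-p+\frac{p}{1+ks/p}=1-\frac{ks}{1+ks/p}\leq1-\tfrac34ks\leq\left(1+\tfrac34s\right)^{-k}.
\]
The first and last steps use Bernoulli's inequality $(1+y)^m\geq1+my$, valid for $y\geq0$ and all integers $m$, with $(y,m)=(s/p,k)$ and $(y,m)=(\frac34s,-k)$ respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Main}}
\begin{proof}
Assume~\eqref{eq:new} and let $q$ be an integer with $1\leq q\leq c/2$. Since $c\geq1$, we have $p_i=\min\{1,\frac32cs_i\}\geq\min\{1,3qs_i\}$.

\medskip
\noindent\textbf{Bounding the potential.}
For $0\leq i\leq n$, give the weight $3/4$ to the points not yet visited, and define
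\[
M_i=Q+\Diag\left(\w_1,\dots,\w_i,\tfrac34,\dots,\tfrac34\right).
\]
Fix $i\geq1$ and condition on the first $i-1$ trials. They determine $p_i$ and the matrix $N=M_{i-1}-\frac34e_ie_i^\top$, and we have $M_i=N+\w_ie_ie_i^\top$. Since $N\succeq Q+S_{i-1}S_{i-1}^\top\succ0$, equation~\eqref{eq:score} gives $e_i^\top N^{-1}e_i\leq s_i$. So Lemma~\ref{lem:Step} applies with $v=e_i$ and $p=p_i$. Averaging over the first $i-1$ trials, we obtain $\E\Tr M_i^{-q}\leq\E\Tr M_{i-1}^{-q}$.

By~\eqref{eq:Q}, we have $M_0=Q+\frac34\I\succeq\frac34(1+\epsilon)P_\theta(K)^{-1}$, and both sides are diagonal in an eigenbasis of $K$. Hence
\begin{equation}\label{eq:moment}
\E\Tr M_n^{-q}\leq\Tr M_0^{-q}\leq\left(\frac{4}{3(1+\epsilon)}\right)^q\Tr P_\theta(K)^q .
\end{equation}

\noindent\textbf{Bounding the failure probability.}
Take $q=\lfloor c/2\rfloor$. Markov's inequality, \eqref{eq:moment} and $\Tr P_\theta(K)^q\leq\deff$ give
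\[
\Pr\left(\lambda_{\min}(M_n)<\frac{1+\epsilon}{2}\right)\leq\left(\frac{1+\epsilon}{2}\right)^q\E\Tr M_n^{-q}\leq\left(\frac23\right)^q\deff\leq\frac32\,e^{-c/5}\deff\leq\delta,
\]
where the last two steps use $q\geq c/2-1$, $\log(3/2)>2/5$ and~\eqref{eq:new}.

\medskip
\noindent\textbf{Bounding the Nystr\"om error.}
Outside this event, $M_n=Q+SS^\top\succeq\frac{1+\epsilon}{2}\I$, and therefore
\[
(1+\epsilon)\left(\theta K^{-1}+SS^\top\right)\succeq\epsilon n\gamma K^{-1}+SS^\top=M_n-\epsilon\I\succeq\frac{1-\epsilon}{2}\,\I .
\]
By~\eqref{eq:Woodbury} with $A=K$ and $\mu=\theta$, we get the error bound
\[
0\preceq K-L_{\theta,S}(K)=\theta\left(\theta K^{-1}+SS^\top\right)^{-1}\preceq\frac{2\theta(1+\epsilon)}{1-\epsilon}\,\I=\frac{2\epsilon n\gamma}{1-\epsilon}\,\I .
\]

\noindent\textbf{Comparing the conditions on $c$.}
Let $a$ be the argument of $g$ in~\eqref{eq:old}, so that $a\geq2\deff/\delta$. We have $g(a)\geq1$, and thus $g(a)=\log a+\log g(a)\geq\log a$. It follows that $\frac{28}{3}g(a)\geq5g(a)\geq5\log(2\deff/\delta)$. Since also $(1+\sqrt{37})/3>2$, condition~\eqref{eq:old} implies~\eqref{eq:new}.
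\end{proof}

\section{Normalization of the effective dimension}\label{app:Norm}
In the proof of their main theorem, \citet{FSS} use $\deff(\theta)$ to mean $\Tr P_\theta(K)$, as we do. The notation of their Section~2.3 carries an extra factor $n$ and, read literally, would give the smaller number $\Tr P_{n\theta}(K)$. The theorem cannot be meant in that sense, since it would then be false.

Indeed, take $\epsilon=1/2$, $c=100$, $b=2400$, $\delta=1/b$, $n=mb$ and $\gamma=1/n$. Then $\theta=1/3$ and the claimed error bound is $2$. Let $K$ be block diagonal with $m$ blocks equal to $(3J+\I)/b$, where $J$ is the $b\times b$ matrix of ones. As $m\to\infty$, we have $\Tr P_{n\theta}(K)\to12/b$. The argument of $g$ would then tend to $5600/3$, and $g(5600/3)<10$, so~\eqref{eq:old} would hold for large $m$.

However, $P\preceq K$ gives $s_i\leq2K_{ii}=8/b$, and so $p_i\leq1/2$ at every step. Whatever happened earlier, each block thus receives no landmark with probability at least $2^{-b}$. Such a block appears unchanged in $K-L_{\theta,S}(K)$ and has norm larger than $3$. The error bound therefore holds with probability at most $(1-2^{-b})^m$, which tends to zero.

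\end{document}
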